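# The viscosity method for the proximal split feasibility problem with pseudoconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the consistent proximal split feasibility problem in real Hilbert spaces when the two functions are lower semi-continuous and only pseudoconvex. Their proximal mappings remain quasi-nonexpansive, but the demiclosedness principle fails. We prove that the inertial viscosity method still converges strongly, provided that it uses a steepest-descent stepsize, which needs neither the operator norm nor a line search. The usual self-adaptive stepsize can fail for every constant relaxation parameter $\kappa\in\,]0,2[$, even when $A=I$. When the first function is zero and $mI\le AA^*\le MI$ with $m>0$, that stepsize works for $\kappa<16mM/(m+M)^2$ and can fail for every $\kappa<2$ above this value. Two further examples show that neither the viscosity term nor the convexity of the sublevel sets can be dropped, even for weak convergence to a solution.

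**Keywords** Proximal split feasibility problem · Pseudoconvex function · Viscosity method · Demiclosedness · Strong convergence

**Mathematics Subject Classification** 47J25 · 65K10 · 90C26

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving (1994) is a standard model for constrained inverse problems, and the CQ algorithm of Byrne (2002) is its basic solver. Its proximal version replaces the two sets by functions $F$ and $G$ on Hilbert spaces $H_1$ and $H_2$. In the consistent case, the problem is to find a point of

$$\Gamma=\{x\in H_1:\ x\in\arg\min F,\ Ax\in\arg\min G\},\tag{1.1}$$

where $A:H_1\to H_2$ is bounded and linear.

For convex $F$ and $G$, Moudafi and Thakur (2014) obtained weak convergence with a self-adaptive stepsize modelled on López et al. (2012). They also gave a local result in a prox-regular setting. Shehu and Iyiola (2017) added inertia. Ma et al. (2022) combined inertia with the viscosity method of Moudafi (2000), and proved strong convergence using nonexpansiveness of the proximal mappings in place of firm nonexpansiveness.

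As it stands, this weakening admits no new functions: in $\mathbb R^n$, a proper lower semi-continuous function with a nonexpansive proximal mapping is convex (Chen et al. 2020). However, the estimates of Ma et al. only compare an iterate with a solution, and such comparisons hold for every quasiconvex function. Stationary points that are not minimizers must of course be excluded, which leads to pseudoconvexity.

**Question:** *Does the strong convergence theorem of Ma et al. (2022) remain true for pseudoconvex $F$ and $G$?*

The obstacle is the passage to weak limits. The viscosity theory of quasi-nonexpansive mappings $T$ assumes that $I-T$ is demiclosed at zero (Maingé 2010). Results for pseudomonotone operators assume weak sequential continuity, or weak lower semi-continuity of the norm of the operator (Vuong 2018; Thong et al. 2020). We will see that demiclosedness fails for the proximal mapping of a Lipschitz pseudoconvex function. The shrinking projection method (Takahashi et al. 2008) can avoid it, but its $n$th step projects onto an intersection of $n$ half-spaces.

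For a single quasiconvex function, descent methods were analysed by Kiwiel and Murty (1996) and Goudou and Munier (2009), and proximal methods under strong quasiconvexity by Lara (2022). These results do not cover (1.1), since sums of quasiconvex functions need not be quasiconvex. Nimana et al. (2016) treat split problems with prescribed quasiconvex sublevel sets by subgradient steps.

In infinite dimensions, the answer to the question depends on the stepsize.

- With a steepest-descent stepsize, the theorem holds for all proper lower semi-continuous pseudoconvex functions, with no demiclosedness or continuity assumption (Theorem 3.1 and Corollary 3.1).
- With the original stepsize it is false (Theorem 4.1 and Corollary 4.1).
- For $F\equiv0$ and invertible $A$, the original stepsize is valid on its whole range $0<\kappa<2$ when $\|A\|\|A^{-1}\|\le1+\sqrt2$. This constant is the best possible (Corollary 3.2 and Theorem 4.1).

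From Kiwiel and Murty we borrow the idea of comparing the iterates with a limiting sublevel set. The new point is that, although only the sum of the two Moreau envelopes satisfies a descent inequality, each of them becomes constant on suitable long time windows. On such a window the viscosity term forces norm convergence.

Section 2 collects the tools. Section 3 contains the convergence results and Sect. 4 the counterexamples. Section 5 concludes.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and lsc for lower semi-continuous. The projection $P_K$ onto a nonempty closed convex set $K$ satisfies $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$.

**Definition 2.1** (cf. Diewert 1981) A function $F:H\to\,]-\infty,\infty]$ is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if, in addition,

$$F(y)<F(x)<\infty\quad\Longrightarrow\quad\liminf_{t\downarrow0}\frac{F(x+t(y-x))-F(x)}{t}<0.\tag{2.1}$$

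The class contains convex functions and differentiable pseudoconvex functions. It also contains ratios of a nonnegative convex function and a positive continuous concave function on a convex set.

For $\tau>0$, put

$$e_F(x)=\inf_y\Big\{\tau F(y)+\tfrac12\|x-y\|^2\Big\},$$

and let $\operatorname{prox}_{\tau F}(x)$ be the set of points attaining the infimum. This set may have several elements.

**Lemma 2.1** *Let $F$ be proper, lsc and pseudoconvex, with a minimizer $z$. Then $\operatorname{prox}_{\tau F}(x)\ne\emptyset$ for all $x$, and the following statements hold.*

(i) *If $p\in\operatorname{prox}_{\tau F}(x)$ and $F(y)\le F(p)$, then $\langle x-p,x-y\rangle\ge\|x-p\|^2$.*

(ii) *If $p\in\operatorname{prox}_{\tau F}(x)$, then $e_F(x')\le e_F(x)+\langle x-p,x'-x\rangle+\frac12\|x'-x\|^2$ for all $x'$.*

(iii) *If $x_n\to x$, $p_n\in\operatorname{prox}_{\tau F}(x_n)$ and $x_n-p_n\to0$, then $x$ minimizes $F$.*

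(iv) *If $F(z)<F(x)<\infty$, then $F((1-t)x+tz)<F(x)$ for $0<t\le1$.*

*Proof* The sublevel sets are closed and convex, so $F$ is weakly lsc. It is also bounded below, so the infimum is attained.

(i) The point $p$ is the projection of $x$ onto $\{F\le F(p)\}$.

(ii) Use $p$ as a competitor in the definition of $e_F(x')$.

(iii) Passing to the limit gives $\tau F(x)\le\tau F(y)+\frac12\|x-y\|^2$ for all $y$. With $y=x+t(z-x)$, this contradicts (2.1) unless $F(x)=F(z)$.

(iv) By (2.1), the inequality holds for some $t'\in\,]0,t[$. Apply quasiconvexity on the segment from $(1-t')x+t'z$ to $z$. □

**Lemma 2.2** (cf. Xu 2002) *Let $s_n\ge0$, $\alpha_n\in[0,1]$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$ for $l\le n\le k$. Then*

$$s_{k+1}\le s_l\exp\Big(-\sum_{n=l}^k\alpha_n\Big)+\max\{0,\beta_l,\dots,\beta_k\}.$$

*In particular, $s_n\to0$ if the recursion holds for all $n$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$.*

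The inequality follows by induction on $k$.

## 3 Strong convergence

It is convenient to allow finitely many pairs $(F_i,A_i)$, $1\le i\le q$. Here $A_i$ is a bounded linear operator from a Hilbert space $H$ to the Hilbert space on which $F_i$ is defined. Put

$$\Gamma=\{x\in H:\ A_ix\in\arg\min F_i\text{ for all }i\}.$$

Problem (1.1) corresponds to the pairs $(F,I)$ and $(G,A)$. We use the following conditions.

(A1) Each $F_i$ is proper, lsc and pseudoconvex, and $\Gamma\neq\emptyset$.

(A2) $\gamma_n\in\,]0,1[$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $0\le\tilde\tau_n=o(\gamma_n)$.

(A3) $f:H\to H$ is a contraction with constant $\rho\in[0,1[$.

(A4) $\inf\kappa_n(2-\kappa_n)>0$.

**Algorithm 1**

**Step 0.** Fix $\tau>0$ and $x_0,x_1\in H$, and set $n=1$.

**Step 1.** Choose $\sigma_n\ge0$ with $\sigma_n\|x_n-x_{n-1}\|\le\tilde\tau_n$, and put $w_n=x_n+\sigma_n(x_n-x_{n-1})$. Choose any $p_{i,n}\in\operatorname{prox}_{\tau F_i}(A_iw_n)$, and put

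$$r_{i,n}=A_iw_n-p_{i,n},\qquad v_n=\sum_iA_i^*r_{i,n},\qquad R_n^2=\sum_i\|r_{i,n}\|^2.$$

**Step 2.** Choose $\lambda_n>0$, with $\lambda_n=1$ if $v_n=0$, and compute

$$y_n=w_n-\lambda_nv_n,\qquad x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)y_n.\tag{3.1}$$

Increase $n$ by one and go to Step 1.

For problem (1.1), the iteration of Ma et al. (2022) is Algorithm 1 with

$$\lambda_n=\kappa_n\frac{R_n^2}{2\|v_n\|^2}.\tag{3.2}$$

We propose instead

$$\lambda_n=\kappa_n\frac{\|v_n\|^2}{\|v_n\|^2+\|Av_n\|^2}.\tag{3.3}$$

This is Cauchy's classical steepest-descent step, relaxed by $\kappa_n$, for the quadratic upper bound in Lemma 2.1 (ii). It costs one more application of $A$.

**Theorem 3.1** *Assume (A1)–(A3). Suppose that, for some $\delta\in\,]0,1[$ and all $n$,*

$$\delta\le\lambda_n\le\delta^{-1},\qquad\lambda_n\sum_i\|A_iv_n\|^2\le(2-\delta)\|v_n\|^2.\tag{3.4}$$

*Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $z$ with $z=P_\Gamma f(z)$.*

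*Proof* The set $\Gamma$ is closed and convex, so $z$ exists by Banach's principle. Replacing $F_i$ by $\tau(F_i-\min F_i)$, we may assume that $\tau=1$ and $\min F_i=0$. Put $h_i=e_{F_i}\circ A_i$ and $h=\sum_ih_i$. Then

$$h_i(w_n)=F_i(p_{i,n})+\tfrac12\|r_{i,n}\|^2\le\tfrac12\|A_i(w_n-y)\|^2\qquad(y\in\Gamma).\tag{3.5}$$

The letter $C$ denotes constants independent of $n$ and of the parameters $k,T,t$ below.

*Step 1: distance estimates.* Call $y$ *admissible at time $n$* if $F_i(A_iy)\le F_i(p_{i,n})$ for all $i$. Points of $\Gamma$ are always admissible. For admissible $y$, Lemma 2.1 (i) gives

$$\langle v_n,w_n-y\rangle\ge R_n^2.\tag{3.6}$$

Since $\|v_n\|^2=\sum_i\langle r_{i,n},A_iv_n\rangle$, we have $\|v_n\|^4\le R_n^2\sum_i\|A_iv_n\|^2$. Thus (3.4) implies $\lambda_n\|v_n\|^2\le(2-\delta)R_n^2$, and therefore

$$\|y_n-y\|^2\le\|w_n-y\|^2-\delta^2R_n^2.$$

Taking $y=z$, we get

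$$\|x_{n+1}-z\|\le(1-(1-\rho)\gamma_n)\|x_n-z\|+\gamma_n\|f(z)-z\|+\tilde\tau_n.$$

Hence $x_n$, $w_n$, $y_n$, $R_n$ and $h(w_n)$ are bounded.

Now write

$$x_{n+1}-y=\gamma_n(f(x_n)-f(y))+(1-\gamma_n)(y_n-y)+\gamma_n(f(y)-y).$$

Use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and the convexity of $\|\cdot\|^2$. For admissible $y$ in a fixed bounded set, this gives

$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&(1-(1-\rho)\gamma_n)\|x_n-y\|^2-(1-\gamma_n)\delta^2R_n^2\\&+2\gamma_n\langle f(y)-y,x_{n+1}-y\rangle+C\tilde\tau_n.\end{aligned}\tag{3.7}$$

*Step 2: envelope estimates.* Let $\Delta_n=w_{n+1}-w_n=-\lambda_nv_n+u_n$, where $u_n=w_{n+1}-y_n$ satisfies $\|u_n\|\le C(\gamma_n+\gamma_{n+1})$. By Lemma 2.1 (ii) and (3.4),

$$\begin{aligned}h(w_{n+1})-h(w_n)&\le\langle v_n,\Delta_n\rangle+\tfrac12\sum_i\|A_i\Delta_n\|^2\\&\le-\tfrac{\delta^2}2\|v_n\|^2+C\|v_n\|\|u_n\|+C\|u_n\|^2\\&\le-\tfrac{\delta^2}4\|v_n\|^2+C(\gamma_n^2+\gamma_{n+1}^2).\end{aligned}\tag{3.8}$$

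Applying Lemma 2.1 (ii) at both $A_iw_n$ and $A_iw_{n+1}$ also gives

$$|h_i(w_{n+1})-h_i(w_n)|\le C(R_n+R_{n+1})\|\Delta_n\|+C\|\Delta_n\|^2.\tag{3.9}$$

*Step 3: each level becomes constant on long windows.* Let $\bar h=\limsup h(w_n)$. Choose $n_k\to\infty$ such that $h(w_{n_k+1})\to\bar h$ and each $h_i(w_{n_k})$ has a limit $c_i\ge0$.

Fix $T>0$. For large $k$, let $I_k=\{l_k,\dots,n_k\}$ be the shortest interval ending at $n_k$ with $\sum_{I_k}\gamma_n\ge T$. Then $\sum_{I_k}\gamma_n\le T+1$ and $l_k\to\infty$, so $\sum_{I_k}(\gamma_n^2+\gamma_{n+1}^2)\to0$.

We have $\limsup_k\big(h(w_{l_k})-h(w_{n_k+1})\big)\le0$. Summing (3.8) over $I_k$, and then using (3.6) with $y=z$, we obtain

$$\sum_{I_k}\|v_n\|^2\to0,\qquad\sum_{I_k}\|\Delta_n\|^2\to0,\qquad\max_{I_k}R_n\to0.\tag{3.10}$$

Summing (3.7) with $y=z$ gives $\sum_{I_k}R_n^2\le C(T+1)$. By (3.9), (3.10) and the Cauchy–Schwarz inequality, the total variation of $h_i(w_n)$ over $I_k$ tends to zero. In view of (3.5),

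$$\max_{n\in I_k}|F_i(p_{i,n})-c_i|\to0\qquad(1\le i\le q).\tag{3.11}$$

Moreover, (3.9) at $n=n_k$ shows that $\sum_ic_i=\bar h$.

*Step 4: norm convergence at the ends of the windows.* Let

$$K=\{x:F_i(A_ix)\le c_i\text{ for all }i\}.$$

This closed convex set contains $\Gamma$. Let $\bar x$ be the fixed point of $P_K\circ f$. Neither $K$ nor $\bar x$ depends on $T$.

For any choice of $j_k\in I_k$, we have $A_ix_{j_k+1}-p_{i,j_k}\to0$ by (3.10). Since $F_i$ is weakly lsc, (3.11) places every weak cluster point of $\{x_{j_k+1}\}$ in $K$. Consequently,

$$\limsup_k\ \max_{n\in I_k}\ \langle f(\bar x)-\bar x,x_{n+1}-\bar x\rangle\le0.\tag{3.12}$$

For $0<t\le1$, put $y^t=(1-t)\bar x+tz$. If $F_i(A_i\bar x)=0$, then $F_i(A_iy^t)=0$. Otherwise $F_i(A_iy^t)<c_i$ by Lemma 2.1 (iv). So, by (3.11), $y^t$ is admissible throughout $I_k$ for large $k$.

Replacing $\bar x$ by $y^t$ changes the inner product in (3.12) by at most $Ct$. Therefore (3.7) and Lemma 2.2 give

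$$\limsup_k\|x_{n_k+1}-y^t\|^2\le Ce^{-(1-\rho)T}+Ct.$$

Letting $t\downarrow0$ and $T\to\infty$ shows that $x_{n_k+1}\to\bar x$. Hence $w_{n_k}\to\bar x$ as well.

*Step 5: conclusion.* Since $R_{n_k}\to0$, Lemma 2.1 (iii) gives $\bar x\in\Gamma$. Now (3.5) with $y=\bar x$ yields $c_i=0$ for all $i$. Thus $\bar h=0$.

It follows that $F_i(p_{i,n})\to0$ and $R_n\to0$ along the whole sequence. Every weak cluster point of $\{x_n\}$ therefore lies in $\Gamma$, and $\limsup\langle f(z)-z,x_{n+1}-z\rangle\le0$. Finally, (3.7) with $y=z$ and Lemma 2.2 give $x_n\to z$. □

**Corollary 3.1** *For problem (1.1), assume (A1)–(A4). Then Algorithm 1 with stepsize (3.3) converges strongly to $z=P_\Gamma f(z)$.*

*Proof* If $v_n\ne0$, then $\kappa_n/(1+\|A\|^2)\le\lambda_n\le2$ and $\lambda_n(\|v_n\|^2+\|Av_n\|^2)=\kappa_n\|v_n\|^2$. So (A4) implies (3.4). □

For $0<m\le M$, define

$$\kappa^*(m,M)=\frac{16mM}{(m+M)^2}.$$

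**Corollary 3.2** *For problem (1.1), assume (A1)–(A3), $F\equiv0$ and $mI\le AA^*\le MI$. If $0<\inf\kappa_n\le\sup\kappa_n<\kappa^*(m,M)$, then Algorithm 1 with stepsize (3.2) converges strongly to $z=P_\Gamma f(z)$. In particular, (A4) suffices when $\sqrt{M/m}\le1+\sqrt2$.*

*Proof* The pair $(F,I)$ contributes nothing to the iteration, so we use the single pair $(G,A)$. Let $B=AA^*$, and let $r\ne0$ be the residual at time $n$. Then $\kappa_n/(2M)\le\lambda_n\le\kappa_n/(2m)$.

From $(B-mI)(MI-B)\ge0$ we get the Kantorovich-type inequality

$$2\sqrt{mM}\,\|r\|\|Br\|\le\|Br\|^2+mM\|r\|^2\le(m+M)\langle Br,r\rangle.$$

Hence

$$\lambda_n\frac{\|Av_n\|^2}{\|v_n\|^2}=\frac{\kappa_n}2\,\frac{\|r\|^2\|Br\|^2}{\langle Br,r\rangle^2}\le\frac{2\kappa_n}{\kappa^*(m,M)},$$

and (3.4) holds. Lastly, $\kappa^*(m,M)\ge2$ if and only if $M/m\le(1+\sqrt2)^2$. □

**Remark 3.1** Ma et al. (2022) identify weak limits through the weak lower semi-continuity of $x\mapsto\|x-\operatorname{prox}_{\tau F}x\|^2$. This can fail even for convex $F$. Take the $L^1$ norm on $L^2(0,1)$ with $\tau=1$, so that the residual is truncation to $[-1,1]$. The functions $1+\operatorname{sign}\sin(2\pi nt)$ have squared residual norm $1/2$, while their weak limit has squared residual norm $1$.

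In the convex case this does no harm, because the demiclosedness principle supplies the step. In finite dimensions Lemma 2.1 (iii) supplies it for pseudoconvex functions too.

## 4 Counterexamples

We now show that the second inequality in (3.4), the viscosity term and quasiconvexity are each needed.

Let $\mathcal H=\mathbb R\oplus\ell^2$, with coordinates numbered $0,1,2,\dots$. Let $Q_j$ be the projection that sets the coordinates of index less than $j$ to zero. The following function has no stationary point other than its minimizer, yet it is almost flat where the high coordinates carry mass.

**Lemma 4.1** *Let $0<a\le1$ and $0<d_j\le a^2/4$ for $j\ge0$. Define*

$$\phi(y)=\sup_{j\ge0}\phi_j(\|Q_jy\|),\qquad\phi_j(s)=\min\{4s/a,\ 1-d_je^{-s}\}.$$

*Then $\phi$ is Lipschitz and pseudoconvex on $\mathcal H$, and $0$ is its only minimizer. If $\tau=1/2$ and $p\in\operatorname{prox}_{\tau\phi}(y)$, then one of the following holds:*

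(a) *$p=0$ and $\|y\|\le1$;*

(b) *$\|y\|^2\ge1-d_0$, and $\|y-p\|^2\le d_j$ for every $j$ with $\|Q_jy\|\ge a$.*

*Proof* The functions $\phi_j$ are uniformly Lipschitz, vanish at $0$, and have positive one-sided derivatives. Hence $\phi$ is Lipschitz and quasiconvex, $0\le\phi\le1$, and $\phi$ vanishes only at $0$.

Let $\phi(y')<\phi(y)$. On the segment $[y,y']$, only finitely many terms of the supremum can exceed $\phi(y)/2$. A term that equals $\phi(y)$ at $y$ satisfies $\|Q_jy'\|<\|Q_jy\|$, so it decreases at a linear rate as we leave $y$. This proves (2.1).

The point $p$ minimizes $\phi+\|y-\cdot\|^2$, so

$$\phi(p)+\|y-p\|^2\le\min\{1,\|y\|^2\}.\tag{4.1}$$

If $p=0$, this gives (a). Let $p\ne0$. If $\phi_0(\|p\|)=4\|p\|/a$, then $\|p\|\le1$ and

$$\|y\|^2\le\|y-p\|^2+3\|p\|<\|y-p\|^2+\phi(p),$$

contrary to (4.1). Thus $\phi(p)\ge1-d_0$. Now (4.1) yields $\|y\|^2\ge1-d_0$ and $\|y-p\|\le a/2$.

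If $\|Q_jy\|\ge a$, then $\|Q_jp\|\ge a/2$, so $\phi(p)\ge1-d_j$. Another use of (4.1) gives (b). □

**Theorem 4.1** *Let $0<m<M$ and $\kappa^*(m,M)<\kappa<2$, and let $\{\gamma_n\}$ be any sequence as in (A2). On $\mathcal H$, let*

$$A(\xi,\eta)=(\sqrt m\,\xi,\sqrt M\,\eta),\qquad F\equiv0,\qquad\tau=1/2.$$

*There exist a Lipschitz pseudoconvex $G$ with $\Gamma=\{0\}$, an affine contraction $f$, positive numbers $\tilde\tau_n=o(\gamma_n)$ and a point $x_0=x_1$ with the following property. No sequence generated by Algorithm 1 with stepsize (3.2) and $\kappa_n\equiv\kappa$ has a weak cluster point in $\Gamma$.*

The idea is as follows. Inside the unit ball the proximal point is $0$, and the step (3.2) throws $Aw_n$ out of the ball. Outside the ball $G$ is almost flat, and the viscosity term carries the iterate back to a similar position.

*Proof* Write $Y=(\xi,\eta)$ and $s=\|\eta\|$. Put $B=AA^*$ and

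$$\lambda(Y)=\frac{\kappa\|Y\|^2}{2\langle BY,Y\rangle},\qquad J(Y)=Y-\lambda(Y)BY.$$

*Step 1: constants.* Let $\xi_*=\sqrt{M/(m+M)}$ and $s_*=\sqrt{m/(m+M)}$. When $(\xi,s)=(\xi_*,s_*)$, we have $\|Y\|=1$ and

$$\lambda(Y)=\lambda_*:=\frac{\kappa(m+M)}{4mM},\qquad\frac4{m+M}<\lambda_*<\frac1m.$$

The pair $(\xi,s)$ of $J(Y)$ is then $\xi'=(1-\lambda_*m)\xi_*$, $s'=(\lambda_*M-1)s_*$. It satisfies $0<\xi'<\xi_*$, $s'>s_*$ and

$$\xi'^2+s'^2=1+\lambda_*mM\Big(\lambda_*-\frac4{m+M}\Big)>1.$$

Choose $\hat\xi\in\,]0,\xi'[$ and $\hat s\in\,]s_*,s'[$ with $\hat\xi^2+\hat s^2>1$. Choose also $0<\alpha<\min\{1,s'-\hat s\}$ and $1<\beta<\lambda_*M-1$. For $\nu>0$, define

$$\begin{aligned}\Omega_1&=\{Y:\ |\xi-\xi_*|\le\nu,\ \|Y\|\ge1-3\nu\},\\\Omega_2&=\{Y:\ \hat\xi\le\xi\le\xi_*+\nu,\ s+\alpha\xi\ge\hat s+\alpha\}.\end{aligned}$$

On $\Omega_1\cap\{\|Y\|\le1\}$, the pair $(\xi,s)$ tends uniformly to $(\xi_*,s_*)$ as $\nu\to0$. We can therefore fix $\nu\in\,]0,1-\xi_*[$ such that:

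- $\xi\ge\hat\xi$ and $s\ge s_*/2$ on $\Omega_1\cup\Omega_2$, and $\|Y\|>1$ on $\Omega_2$;
- if $Y\in\Omega_1$ and $\|Y\|\le1$, then $\lambda(Y)M-1\ge\beta$, and the closed ball of radius $\nu$ about $J(Y)$ lies in $\Omega_2\cap\{s\le s'+1\}$.

Choose $n_0$ such that, for $n\ge n_0$,

$$\gamma_n(s'+4)\le\nu/2,\qquad(1-\gamma_n)\beta-\gamma_n\ge(1+\beta)/2.$$

Put $\Lambda=2^{n_0}(s'+1)$. Finally, take $0<\varepsilon\le1/100$ so small that $8\varepsilon\Lambda\le\alpha\nu$ and

$$\frac{c+2\varepsilon}{(c-2\varepsilon)^{41/40}}\le e^{-\varepsilon/10}\qquad\text{for all }c\ge\frac{1+\beta}2.\tag{4.2}$$

Let $S$ be the forward shift on $\ell^2$, and define

$$g(\xi,\eta)=(\xi_*,(1-2\varepsilon)\eta+\varepsilon S\eta),\qquad b_n=\varepsilon\gamma_n,\qquad\delta_n=2^{-n-8}\min_{k\le n}b_k.$$

*Step 2: a model iteration.* Consider two moves at time $n$:

- a *drift* $Y\mapsto(1-\gamma_n)Y+\gamma_ng(Y)$, allowed if $\|Y\|\ge1-\nu$;
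- a *jump* $Y\mapsto(1-\gamma_n)J(Y)+\gamma_ng(Y)$, allowed if $0<\|Y\|\le1$.

A *chain* is a finite or infinite sequence $Y_n=(\xi_n,\eta_n)$ that starts at $Y_1=(\xi_*,\Lambda e_1)$, and in which each $Y_{n+1}$ is within $\delta_n$ of the result of an allowed move from $Y_n$.

For $\eta=(\eta^1,\eta^2,\dots)$, put

$$\ell(\eta)=\Big|\sum_i2^{-i}\eta^i\Big|,\qquad\pi(\eta)=\Big(\sum_i16^{-i}(\eta^i)^2\Big)^{1/2},\qquad\Theta(\eta)=\frac{\pi(\eta)}{\ell(\eta)\|\eta\|^{1/40}}.$$

Both $\ell$ and $\pi$ are bounded by the norm. The shift multiplies the linear form inside $\ell$ by $1/2$, and it multiplies $\pi$ by $1/4$.

We claim that along every chain

$$Y_n\in\Omega_1\cup\Omega_2,\qquad s_n\le\Lambda,\qquad\min\{\ell(\eta_n),\pi(\eta_n),s_n\}\ge2^{-n-1},\tag{4.3}$$

and that move $n$ multiplies $\Theta$ by at most $e^{-b_n/10}$.

Clearly (4.3) holds for $n=1$. Assume that it holds up to time $n$. The error $\delta_n$ is then at most $b_n/100$ times each of $\ell(\eta_n)$, $\pi(\eta_n)$ and $s_n$.

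A drift maps $\eta$ to $(1-2b_n)\eta+b_nS\eta$. Including the error, all three quantities are multiplied by factors in $[1-3.01b_n,1]$. The factor for $\pi$ is at most $1-1.74b_n$, and the factor for $\ell$ is at least $1-1.51b_n$. Thus $\log\Theta$ changes by at most

$$-1.74b_n+1.54b_n+\tfrac4{40}b_n=-b_n/10.$$

If the drift starts in $\Omega_1$, it preserves $|\xi-\xi_*|\le\nu$ and moves $Y$ by at most $\nu+4\varepsilon\Lambda\le2\nu$. So it ends in $\Omega_1$. If it starts in $\Omega_2\setminus\Omega_1$, then $\xi<\xi_*-\nu$. In this case $\xi$ increases by at least $\gamma_n\nu/2$ and stays below $\xi_*+\nu$, while $s$ decreases by at most $4b_n\Lambda\le\alpha\gamma_n\nu/2$. So it ends in $\Omega_2$.

A jump must start in $\Omega_1$. It also requires $n>n_0$, because $s_1=\Lambda$ and a drift at most halves $s$. Since $\|g(Y_n)\|\le2$ and $\|J(Y_n)\|\le s'+2$, the jump ends within $\nu$ of $J(Y_n)$. Hence it ends in $\Omega_2\cap\{s\le\Lambda\}$.

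The jump maps $\eta$ to $-c\eta+b_nS\eta$ with $c\ge(1+\beta)/2$. Including the error, the three quantities are multiplied by factors in $[c-2\varepsilon,c+2\varepsilon]$. Inequality (4.2) now completes the induction.

Consequently,

$$\pi(\eta_n)\le\Lambda^2\Theta(\eta_1)\exp\Big(-\frac\varepsilon{10}\sum_{k<n}\gamma_k\Big)\to0$$

uniformly over all chains. Put $a=s_*/4$. Since $\|Q_jY_n\|\ge s_n-4^j\pi(\eta_n)$, there are integers $1=N_0<N_1<\cdots$ such that every chain satisfies

$$\|Q_jY_n\|\ge a\qquad(n\ge N_j).\tag{4.4}$$

*Step 3: the algorithm produces a chain.* Let $G=\phi$ be the function of Lemma 4.1, with

$$0<d_j\le\min\{a^2/4,\nu\},\qquad\frac Mm\sqrt{d_j}\le\tfrac12\delta_{N_{j+1}}.$$

Let $f=A^{-1}gA$, which is an affine $(1-\varepsilon)$-contraction. Take $x_0=x_1=A^{-1}Y_1$ and $\tilde\tau_n=\delta_n/(4\sqrt M)$.

Put $Y_n=Aw_n$, and let $r_n$ be the residual of $G$ at time $n$. By (3.1), $Y_{n+1}$ is within $\sqrt M(\tilde\tau_n+\tilde\tau_{n+1})\le\delta_n/2$ of

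$$(1-\gamma_n)(Y_n-\lambda_nBr_n)+\gamma_ng(Y_n).$$

Suppose that $Y_1,\dots,Y_n$ is a chain, and let $N_j\le n<N_{j+1}$. In case (a) of Lemma 4.1, $r_n=Y_n$ and the move is an allowed jump. In case (b), a drift is allowed, and (4.4) gives

$$\|\lambda_nBr_n\|\le(M/m)\sqrt{d_j}\le\delta_n/2.$$

In both cases $Y_1,\dots,Y_{n+1}$ is a chain. By (4.3), $\xi_n\ge\hat\xi>0$ for all $n$. Since $x_n-w_n\to0$, the origin is not a weak cluster point of $\{x_n\}$. □

With two nonconvex functions, perfect conditioning does not help.

**Corollary 4.1** *For every $\kappa\in\,]0,2[$ and every $\{\gamma_n\}$ as in (A2), there is an instance of (1.1) with $A=I$ and Lipschitz pseudoconvex $F,G$, satisfying (A1)–(A4) with $\kappa_n\equiv\kappa$, for which some sequence generated with stepsize (3.2) has no weak cluster point in $\Gamma$.*

*Proof* Apply Theorem 4.1 with $M=1/2$ and $m$ small. Call its operator $A_0$ and its function $\phi$. On $\mathcal H\oplus\mathcal H$, define

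$$U_\pm(x,x')=A_0x\pm(I-A_0^2)^{1/2}x',\qquad F=\phi\circ U_+,\qquad G=\phi\circ U_-,$$

and use the contraction $(x,x')\mapsto(f(x),0)$. Then $\Gamma=\{0\}$.

Since $U_\pm U_\pm^*=I$, the two residuals at $(w,0)$ may be taken to be $U_\pm^*r$, where $r$ is a residual of $\phi$ at $A_0w$. Thus $v_n=(2A_0r,0)$ and $R_n^2=2\|r\|^2$. The step $\lambda_nv_n$ is then exactly that of Theorem 4.1. □

**Example 4.1** (Without viscosity, the weak limit need not be a solution.) Building on Hundal (2004), Bauschke et al. (2004) found closed convex sets $C_1,C_2\subset\ell^2$ and an orbit $\{\zeta_n\}$ of $\frac12(P_{C_1}+P_{C_2})$ that converges weakly, but not in norm, to a point of $C_1\cap C_2$. We may take this point to be $0$. As $\|\zeta_n\|$ is nonincreasing, $\|\zeta_n\|\ge3a$ for some $a\in\,]0,1]$.

Choose $1=N_0<N_1<\cdots$ with $\|Q_j(3,\zeta_n)\|\ge2a$ for $n\ge N_j$. Let $F=\phi$ with $d_j=a^24^{-N_{j+1}}$, and let $\tau=1/2$. Let $Ax=(x,x)$, and let $G$ be the indicator function of $(\mathbb R\times C_1)\times(\mathbb R\times C_2)$. Then $\Gamma=\{0\}$.

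Run Algorithm 1 from $x_1=(3,\zeta_1)$ with stepsize (3.3), $\kappa_n\equiv3/2$ and $\gamma_n=\sigma_n=0$. Then $\lambda_n=1/2$ and

$$x_{n+1}=Tx_n-\tfrac12r_n,\qquad T=\tfrac12(P_{\mathbb R\times C_1}+P_{\mathbb R\times C_2}),$$

where $r_n$ is the residual of $F$. We claim that $\|r_n\|\le a2^{-n}$.

If this holds before time $n$, then $\|x_n-(3,\zeta_n)\|\le a$, because $T$ is nonexpansive. Hence $\|x_n\|>1$, and $\|Q_jx_n\|\ge a$ for the index $j$ with $N_j\le n<N_{j+1}$. Lemma 4.1 (b) gives the claim at time $n$.

An iteration of a firmly nonexpansive mapping with a fixed point and summable errors converges weakly (Combettes 2001). Here the limit has coordinate $\xi\ge2$, so it does not minimize $F$. Since $r_n\to0$, this also shows that $I-\operatorname{prox}_{\tau F}$ is not demiclosed at zero. With any viscosity term satisfying (A2) and (A3), the same method converges strongly to $0$, by Corollary 3.1.

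**Example 4.2** (Star-shaped sublevel sets are not enough.) Subdivide the quarter circles from $e_k$ to $e_{k+1}$ in $\ell^2$ finely enough. This gives distinct unit vectors $u_j\rightharpoonup0$ such that

$$g_j=(1,u_j)/\sqrt2,\qquad\theta_j=1-\langle g_j,g_{j+1}\rangle$$

satisfy $\sum\theta_j\le10^{-3}$. Put $c_j=10^{-3}+2\sum_{k\ge j}\theta_k$, and define

$$F(tg_j)=c_j-\theta_je^{-t}\quad(t>0),\qquad F(t,0)=10^{-3}(1-e^{-t})\quad(t\ge0),$$

with $F=\infty$ elsewhere.

This function is weakly sequentially lsc, and $0$ is its only minimizer. Its radial derivative is positive at every other point of its domain. So (2.1) and Lemma 2.1 (i) hold with $y=0$, and parts (ii)–(iv) of that lemma hold as stated.

Use the single pair $(F,I)$ with $\tau=\lambda_n=1$, so that (3.4) holds. Take $\sigma_n=0$, $\gamma_n\le1/10$, $f\equiv u=(\sqrt2,0)$ and $x_1=g_1$. Suppose that an iterate has the form

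$$x=\gamma u+(1-\gamma)tg_j,\qquad0\le\gamma\le1/10,\quad0.9\le t\le1.$$

Then $t'=\langle x,g_j\rangle$ lies in $[t,1]$, $\|x\|^2=t'^2+\gamma^2$, and $\langle x,g_k\rangle\le t'$ for all $k$.

On the rays with $k\le j$, the proximal objective exceeds $c_j-\theta_j+\gamma^2/2$. The same is true on the axis $\mathbb R\times\{0\}$, whose distance from $x$ exceeds $1/2$. The squared distance from $x$ to ray $j+1$ is at most $\gamma^2+2\theta_j$, so on that ray the objective takes a value below $c_j-\theta_j+\gamma^2/2$. Thus every proximal point is $p=sg_k$ with $s>0$ and $k>j$.

Optimality along the ray gives $\langle x-p,g_k\rangle=\theta_ke^{-s}$. Hence $s\le1$ and $\langle x-p,p\rangle\le\theta_k$. Comparison with $t'g_j$ gives $\|x-p\|^2\le\gamma^2+2(c_j-c_k+\theta_k)$. Therefore

$$s^2=\|x\|^2-\|x-p\|^2-2\langle x-p,p\rangle\ge t^2-2(c_j-c_k)-4\theta_k.$$

The indices increase strictly, so these losses total at most $8\cdot10^{-3}$. By induction, every iterate has the stated form. Its coordinate $\xi$ is at least $0.9/\sqrt2$, so $0$ is not a weak cluster point.

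## 5 Conclusions

Strong convergence of the inertial viscosity method for the consistent proximal SFP extends from convex to lsc pseudoconvex functions once the stepsize (3.2) is replaced by (3.3). In this class the viscosity term does more than improve the mode of convergence, since without it the iteration can converge weakly to a point that is not a solution.

For $F\equiv0$ and $mI\le AA^*\le MI$, the threshold for (3.2) within $]0,2[$ is $16mM/(m+M)^2$. We have not decided the case of equality. All results assume that exact proximal points are available, and no rate of convergence is claimed.

## References

Bauschke HH, Matoušková E, Reich S (2004) Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal 56:715–738

Byrne C (2002) Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 18:441–453

Censor Y, Elfving T (1994) A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 8:221–239

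Chen J, Wang X, Planiden C (2020) A proximal average for prox-bounded functions. SIAM J Optim 30:1366–1390

Combettes PL (2001) Quasi-Fejérian analysis of some optimization algorithms. In: Inherently parallel algorithms in feasibility and optimization and their applications. Elsevier, Amsterdam, pp 115–152

Diewert WE (1981) Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Generalized concavity in optimization and economics. Academic Press, New York, pp 51–93

Goudou X, Munier J (2009) The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Math Program 116:173–191

Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61

Kiwiel KC, Murty K (1996) Convergence of the steepest descent method for minimizing quasiconvex functions. J Optim Theory Appl 89:221–226

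Lara F (2022) On strongly quasiconvex functions: existence results and proximal point algorithms. J Optim Theory Appl 192:891–911

López G, Martín-Márquez V, Wang F, Xu HK (2012) Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 28:085004

Ma X, Liu H, Li X (2022) The iterative method for solving the proximal split feasibility problem with an application to LASSO problem. Comput Appl Math 41:5

Maingé PE (2010) The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput Math Appl 59:74–79

Moudafi A (2000) Viscosity approximation methods for fixed-points problems. J Math Anal Appl 241:46–55

Moudafi A, Thakur BS (2014) Solving proximal split feasibility problems without prior knowledge of operator norms. Optim Lett 8:2099–2110

Nimana N, Farajzadeh AP, Petrot N (2016) Adaptive subgradient method for the split quasi-convex feasibility problems. Optimization 65:1885–1898

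Shehu Y, Iyiola OS (2017) Convergence analysis for the proximal split feasibility problem using an inertial extrapolation term method. J Fixed Point Theory Appl 19:2483–2510

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

Thong DV, Shehu Y, Iyiola OS (2020) Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings. Numer Algorithms 84:795–823

Vuong PT (2018) On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J Optim Theory Appl 176:399–409

Xu HK (2002) Iterative algorithms for nonlinear operators. J London Math Soc 66:240–256
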